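\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Square-Root Law for the Lock-In of Learning Automata with Artificial Barriers in General Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Artificial barriers are meant to keep reward-inaction learning automata from locking in to pure actions, so that they can learn mixed Nash equilibria. We determine how long a barrier can postpone lock-in, up to a logarithmic factor in the exponent. Consider any finite game with $d$ actions in total and rewards in $[0,1]$ whose means are at least $r_0>0$. Let $\theta$ be the learning parameter and $\eps$ the barrier. Without a barrier, the automata lock in after $\tilde O(d^4/(r_0\theta)^2)$ rounds in expectation, whereas the standard argument gives a bound exponential in $1/\theta$. With a barrier $\eps\ge\theta^2$, in a fixed game, they come within $O(\eps)$ of a pure profile in expected time at most $\theta^{-2}\exp(O(\sqrt\eps\log^2(1/\eps)/\theta))$. A $3\times2$ jamming game, which has a payoff tie, attains the exponent $\sqrt\eps/\theta$.

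The lowest barrier that can yield mixed equilibria is $\theta^2$, up to logarithmic factors. Below that level, long-run play is asymptotically pure in every game of the above kind. Above it, as $\theta,\eps\to0$, play in the jamming game concentrates on the Nash equilibria, all of which are mixed. We also show that in weakly acyclic games play concentrates on strict equilibria when $\theta$, $\eps$ and $\theta\log(1/\eps)$ are small. The upper bounds rest on an exact volume identity for the discrete stochastic scheme.
\end{abstract}

\section{Introduction}

A Learning Automaton (LA) keeps a probability vector over finitely many actions, samples an action, and revises the vector according to the response of its environment \cite{NT}. The Linear Reward-Inaction scheme ($L_{R-I}$) moves the vector a fraction $\theta$ of the way toward a rewarded action and ignores penalties. In a game of automata, each player runs the scheme and sees only its own action and reward.

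\noindent{\bf Absorbing schemes}: When rewards are positive, a team of $L_{R-I}$ automata eventually repeats one joint action forever \cite{BS}, \cite[Prop.~4.1]{Chasparis}. This is called lock-in. The standard proof bounds from below the probability that nobody ever changes action. From a mixed state that probability is exponentially small in $1/\theta$, so the proof leaves open whether some game keeps the automata mixed for an exponential time.

\noindent{\bf LA with Artificial Barriers}: Oommen \cite{Oommen} used artificial barriers to make ergodic automata absorbing. Hassan, Oommen and Yazidi \cite{HOY} used them in the opposite direction. Their version of $L_{R-I}$ keeps every probability above a level $p_{min}$, which we denote by $\eps$. They analyze the local stability of its mean dynamics in $2\times2$ games, and their simulations approach the mixed equilibrium when there is no pure one. Their analysis takes $\theta\to0$ with a small fixed barrier. Chasparis \cite{Chasparis} studies an equivalent scheme in the other order of limits, and shows that play becomes pure when $\eps\to0$ with $\theta$ fixed. Neither work locates the transition between the two behaviors.

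\noindent{\bf LA Applied to Game Theory}: Games of automata are usually analyzed through an Ordinary Differential Equation (ODE) \cite{Norman,LN,SPT}. For $L_{R-I}$ this is the replicator equation, which describes the scheme for $O(1/\theta)$ rounds. It preserves a volume \cite{EA,HS}, and Biggar and Shames \cite{BiggarShames} deduced, by induction on faces, that each of its attractors contains pure profiles (see also \cite{BP}). Hitting times of nearly pure strategies have been estimated for a continuous-time model of regularized learning with Brownian payoff noise \cite{CLM}. These results do not bound the lock-in time of the automata. A polynomial bound is not automatic: in the related one-population Moran process, fixation can take exponential time, and pure states then prevail only under exponentially small mutation rates \cite{Wu}.

\noindent{\bf Objective and Contribution of this paper}: We ask how much mixed play a barrier can sustain, with any number of players and actions. Our results cover binary and continuous feedback, and assume that mean rewards are bounded away from zero.
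\begin{itemize}
\item The discrete stochastic $L_{R-I}$ scheme satisfies an exact volume identity in every game (Theorem~\ref{thm:volume}).
\item One explicit inequality bounds the time needed to approach a pure profile, with or without a barrier (Theorem~\ref{thm:main}). For a fixed game and $\eps\ge\theta^2$, its exponent is $\sqrt\eps/\theta$ up to a factor $\log^2(1/\eps)$.
\item Classical $L_{R-I}$ locks in within time polynomial in $1/\theta$ and in the total number of actions. A barrier $\eps=o(\theta^2/\log^4(1/\theta))$ leaves long-run play asymptotically pure (Theorem~\ref{thm:lock}).
\item The exponent $\sqrt\eps/\theta$ and the threshold $\theta^2$ are attained, up to logarithmic factors, in a jamming game with a payoff tie (Theorem~\ref{thm:jam}).
\item When $\theta$, $\eps$ and $\theta\log(1/\eps)$ are small, play concentrates on any asymptotically stable set of the replicator equation that better replies reach from every joint action (Theorem~\ref{thm:select}).
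\end{itemize}
The level-set argument behind Theorem~\ref{thm:main} is modeled on exit-time bounds for diffusions with incompressible drift \cite{BKNR,INRZ}. The induction on faces follows the idea of \cite{BiggarShames}.

Section~\ref{sec:model} describes the game model. Section~\ref{sec:scheme} proves the upper bounds, and Section~\ref{sec:jam} treats the jamming game. Section~\ref{sec:select} concerns long-run play. The standard probabilistic estimates that we use are stated in the Appendix.

\section{The Game Model}
\label{sec:model}

There are $N$ players. Player $i$ has $n_i\ge2$ actions, and $d=\sum_i n_i$, so that $N\le d/2$. In round $t=0,1,\dots$, the players independently draw actions from their probability vectors $p_i(t)$. Given the joint action $a=a(t)$, the environment draws a reward vector $\beta\in[0,1]^N$ from a law $\nu_a$, independently of the past. We assume throughout that
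\[
r_i(a):=\int\beta_i\,d\nu_a\ \ge\ r_0>0\qquad\text{for all $i$ and $a$.}
\]
Binary rewards give a $P$-type environment and general rewards give an $S$-type environment. The rewards of different players may be correlated.

For a mixed profile $p$, let $\pi_p(a)=\prod_i p_{i,a_i}$ be the probability of the joint action $a$. We identify joint actions with the vertices of the product of simplices. Inequalities between profiles are coordinatewise, and distances are in the maximum norm. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, and $e_b$ for the unit vector of action $b$.

\section{Lock-In of the $L_{R-I}$ with Artificial Barriers}
\label{sec:scheme}

\subsection{The Scheme and Its Invariant Volume}

Fix $\theta\in(0,1/2]$ and $\eps\in[0,1/(8d)]$. All initial probabilities are at least $\eps$, and the update is
\begin{equation}\label{eq:scheme}
p_i(t+1)=p_i(t)+\theta\beta_i\bigl(\eps\mathbf 1+(1-n_i\eps)e_{a_i}-p_i(t)\bigr).
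\end{equation}
For two actions this is the scheme of \cite{HOY} with $p_{min}=\eps$. For $\eps=0$ it is the classical $L_{R-I}$, which we call the \emph{free} scheme.

Define the rescaled state $x$ by $p_i=\eps\mathbf 1+(1-n_i\eps)x_i$. Then
\[
x(t+1)=\Gamma_{a,\beta}\,x(t),\qquad (\Gamma_{a,\beta}\,x)_i=(1-\theta\beta_i)x_i+\theta\beta_ie_{a_i}.
\]
The maps $\Gamma_{a,\beta}$ do not depend on $\eps$. The barrier affects only the choice of actions: player $i$ \emph{explores} uniformly with probability $n_i\eps$, and otherwise samples from $x_i$.

An \emph{open face} $F$ is the set of profiles with given supports $S_1,\dots,S_N$. Its dimension is $\sum_i(|S_i|-1)$. The free scheme never leaves the open face in which it starts. Choose reference actions $a_i\in S_i$, and let $m$ be Lebesgue measure on $F$ in the coordinates
\begin{equation}\label{eq:coords}
\log(x_{i,b}/x_{i,a_i}),\qquad b\in S_i\setminus\{a_i\}.
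\end{equation}
A change of reference actions is a linear map of determinant $\pm1$, so $m$ does not depend on the choice. This is the volume preserved by the replicator ODE. Let $P$ be the transition operator of the free scheme.

\begin{theorem}\label{thm:volume}
For every open face $F$, every $a\in\prod_iS_i$, every $\beta\in[0,1]^N$ and every Borel $g\ge0$,
\begin{equation}\label{eq:volume}
\int_F g(\Gamma_{a,\beta}\,x)\,\pi_x(a)\,m(dx)=\int_{\Gamma_{a,\beta}F}g(x)\,\pi_x(a)\,m(dx).
\end{equation}
Consequently $\int Pg\,dm\le\int g\,dm$.
\end{theorem}

\begin{proof}
Use the $x_{i,b}$ with $b\in S_i\setminus\{a_i\}$ as coordinates. For player $i$, the Jacobian matrix of \eqref{eq:coords} has entries $\delta_{bc}/x_{i,b}+1/x_{i,a_i}$ and determinant $\prod_{b\in S_i}x_{i,b}^{-1}$. Hence
\[
\pi_x(a)\,m(dx)=\prod_i\ \prod_{b\in S_i\setminus\{a_i\}}\frac{dx_{i,b}}{x_{i,b}}.
\]
The map $\Gamma_{a,\beta}$ multiplies each of these coordinates by a constant $1-\theta\beta_i>0$, which proves \eqref{eq:volume}. For the last claim, enlarge $\Gamma_{a,\beta}F$ to $F$, integrate against $\nu_a$ and sum over $a$.
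\end{proof}

\subsection{Leaving a Face}

The next lemma shows that, after a very small change of the starting point, the free scheme soon makes some action negligible.

\begin{lemma}\label{lem:exit}
Let $F$ be an open face of dimension $k\ge1$. Let $\rho\in(0,1/e]$, $L=\log(1/\rho)$ and $\kappa\in(0,1]$. Put
\[
D=\{y\in F:\ y_{i,b}\ge\rho\text{ for all $i$ and all }b\in S_i\},
\]
and let $\sigma\ge0$ be the first time at which the free scheme is outside $D$. For every $y\in F$ there is $y'\in F$ with $y\ge e^{-\rho}y'$ and
\[
\E_{y'}e^{-\kappa\sigma}\ge\exp\Bigl(-\frac{108\,dL^2\sqrt\kappa}{r_0\theta}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $Y$ for the state of the free scheme after one round. Let $K=\lceil8L/(r_0\theta)\rceil\le9L/(r_0\theta)$.

\emph{Step 1: Repeating one joint action.} Fix $a\in\prod_iS_i$ and $y\in F$. Set $y^0=y$ and $y^{j+1}=\Gamma_{a,\beta^j}\,y^j$, where the $\beta^j$ are independent with law $\nu_a$. Take a player $i$ with $|S_i|\ge2$. The sum $\sum_{j<K}\beta_i^j$ has mean $\mu\ge8L/\theta\ge8$ and variance at most $\mu$. By Chebyshev's inequality it is at least $\mu/2$ with probability at least $1/2$. In that case $y^K_{i,b}\le e^{-4L}<\rho$ for $b\ne a_i$. Thus $\Prob(y^K\notin D)\ge1/2$.

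Let $g\ge0$ be bounded and Borel, and vanish outside $D$. Put $\psi_a(y)=\int(g(y)-g(\Gamma_{a,\beta}\,y))_+\,d\nu_a$. Telescoping on the event $y^K\notin D$ gives
\[
\tfrac12g(y)\le\sum_{j<K}\E\,\psi_a(y^j).
\]
Integrate against $\pi_y(a)\,m(dy)$. By $j$ applications of \eqref{eq:volume}, the $j$th term contributes at most $\int\psi_a(y)\pi_y(a)\,m(dy)$. Summing over $a$, we obtain
\begin{equation}\label{eq:poincare}
\int g\,dm\le2K\int\E_y\bigl(g(y)-g(Y)\bigr)_+\,m(dy).
\end{equation}

\emph{Step 2: An estimate on level sets.} Let $v(y)=-\log\E_ye^{-\kappa\sigma}$. This function is nonnegative and vanishes outside $D$. It is also bounded. Indeed, the most likely joint action has probability at least $\prod_in_i^{-1}$, and repeating it does not lower its probability. Step 1 therefore bounds $\Prob_y(\sigma\le K)$ from below uniformly in $y$.

Put $Z=v(Y)-v(y)$. For $y\in D$, the Markov property gives $\E_ye^{-Z}=e^\kappa\le1+2\kappa$. Since $e^{-z}\ge1-z+z_-^2/2$ for all real $z$,
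\[
\E_yZ\ge\tfrac12\E_yZ_-^2-2\kappa\qquad(y\in D).
\]
For $s\ge0$, let $D_s=\{v>s\}\subseteq D$ and $g=(v-s)_+$. On $D$ the coordinates \eqref{eq:coords} lie in $[-L,L]$, so $m(D)\le(2L)^k$ and $g$ is integrable. We have $Pg-g\ge\E_yZ$ on $D_s$, and $Pg-g\ge0$ elsewhere. Theorem~\ref{thm:volume} gives $\int(Pg-g)\,dm\le0$, and hence
\begin{equation}\label{eq:energy}
\int_{D_s}\E_yZ_-^2\,m(dy)\le4\kappa\,m(D_s).
\end{equation}

\emph{Step 3: Decay of the level sets.} Observe that $(g(y)-g(Y))_+\le Z_-\mathbf 1_{D_s}(y)$. By \eqref{eq:poincare}, \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
G(s):=\int(v-s)_+\,dm\le h\,m(D_s),\qquad h:=4K\sqrt\kappa.
\]
Since $G(s)=\int_s^\infty m(D_u)\,du$, this says that $G'\le-G/h$ almost everywhere. Therefore $G(s)\le h\,m(D)e^{-s/h}$. Also $G(s)\ge h\,m(D_{s+h})$. Taking $s=2kLh$, we find
\[
m\{v>(1+2kL)h\}\le(2L\rho^2)^k<\rho^k.
\]

\emph{Step 4: Choice of $y'$.} Increase each coordinate \eqref{eq:coords} of $y$ by an arbitrary amount in $[0,\rho]$. The resulting points $y'$ form a set of measure $\rho^k$, and all of them satisfy $y'\le e^\rho y$. By Step 3, one of them has $v(y')\le3dLh\le108\,dL^2\sqrt\kappa/(r_0\theta)$.
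\end{proof}

\subsection{The Time to Reach a Pure Profile}

Let $\tau_\lambda$ be the first round $t$ in which $\max_a\pi_{p(t)}(a)\ge1-\lambda$. We can now state the main bound.

\begin{theorem}\label{thm:main}
For every game of Section~\ref{sec:model}, every initial state and every $\lambda\in(0,1/2]$ with $\lambda\ge4d\eps$,
\begin{equation}\label{eq:main}
\E\,\tau_\lambda\le\frac2\lambda\exp\Bigl(160\,\frac{d^2\sqrt\lambda}{r_0\theta}\,\log^2\frac{3d^2}{\lambda}\Bigr).
\end{equation}
In particular, if $\eps\ge\theta^2$, then $\E\,\tau_{4d\eps}\le\theta^{-2}\exp\bigl(C\sqrt\eps\log^2(1/\eps)/\theta\bigr)$, where $C$ depends only on $d$ and $r_0$.
\end{theorem}

\begin{proof}
Set $\rho=\lambda/(3d^2)$, $L=\log(1/\rho)$ and $H=160\,dL^2\sqrt\lambda/(r_0\theta)$. Let $\varphi(x)=\E_xe^{-\lambda\tau_\lambda}$ for the scheme with barrier $\eps$. We prove the following statement by induction on $k$.

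\emph{If $x\ge e^{-3(d-k)\rho}y$ for some $y$ in an open face of dimension $k$, then $\varphi(x)\ge e^{-kH}$.}

We use two observations. First, for $c\le1$, the relation $x\ge cy$ is preserved when the same map $\Gamma_{a,\beta}$ is applied to $x$ and $y$. Second, if $x\ge e^{-3d\rho}y$, then $p_i\ge(1-n_i\eps)x_i\ge e^{-2n_i\eps-3d\rho}y_i$, and so
\begin{equation}\label{eq:dominate}
\pi_p(a)\ge e^{-2d\eps-3Nd\rho}\,\pi_y(a)\ge e^{-\lambda}\pi_y(a)\qquad\text{for all }a.
\end{equation}

If $k=0$, then $y$ is a vertex, and \eqref{eq:dominate} gives $\tau_\lambda=0$.

Let $k\ge1$. Lemma~\ref{lem:exit} with $\kappa=2\lambda$ provides $y'$ such that $x\ge e^{-3(d-k)\rho-\rho}y'$ and $\E_{y'}e^{-2\lambda\sigma}\ge e^{-H}$. For any history of actions and rewards, let $x(t)$ and $y(t)$ be the states that it produces from $x$ and $y'$. The two observations show that \eqref{eq:dominate} holds in every round. Thus the law of the first $t$ rounds under the barrier scheme from $x$ is at least $e^{-\lambda t}$ times their law under the free scheme from $y'$.

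Along a history of the free scheme, some coordinate of $y(\sigma)$ lies in $(0,\rho)$. Delete it and renormalize that player's vector. This gives a point $y''$ in an open face of dimension $k-1$, with $y(\sigma)\ge(1-\rho)y''\ge e^{-2\rho}y''$. Hence $x(\sigma)\ge e^{-3(d-k+1)\rho}y''$, and $\varphi(x(\sigma))\ge e^{-(k-1)H}$ by induction. The time $\sigma$ is a stopping time of the history. The strong Markov property and the comparison of laws give
\[
\varphi(x)\ge\E_x\bigl[e^{-\lambda\sigma}\varphi(x(\sigma));\,\sigma<\infty\bigr]\ge e^{-(k-1)H}\,\E_{y'}e^{-2\lambda\sigma}\ge e^{-kH}.
\]
This completes the induction. Taking $y=x$, we get $\varphi\ge e^{-dH}$ everywhere.

Now cut time into blocks whose lengths $B$ are independent of each other and of the play, with $\Prob(B>t)=e^{-\lambda t}$ for $t=0,1,\dots$. Their mean is at most $2/\lambda$. Whatever the state at the start of a block, the target is reached during that block with probability at least $e^{-dH}$. Hence $\E\,\tau_\lambda\le(2/\lambda)e^{dH}$, which is \eqref{eq:main}.
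\end{proof}

We next specialize to absent or very low barriers. Let $T_{\rm lock}$ be the first round from which the joint action never changes, and put
\[
T_0=\frac{d^4\ell^4}{(r_0\theta)^2},\qquad\ell=\log\frac d{r_0\theta}.
\]

\begin{theorem}\label{thm:lock}
There is an absolute constant $C$ such that, for every game of Section~\ref{sec:model} and every initial state:
\begin{enumerate}
\item if $\eps=0$, then $\E\,T_{\rm lock}\le CT_0$;
\item if $\eps>0$, then $\displaystyle\limsup_{t\to\infty}\E\bigl[1-\max_a\pi_{p(t)}(a)\bigr]\le C\sqrt{d\eps T_0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Take $\lambda=1/T_0$. Since $\log(3d^2T_0)=O(\ell)$, the exponent in \eqref{eq:main} is bounded by an absolute constant. Thus $\E\,\tau_\lambda=O(T_0)$.

At time $\tau_\lambda$, some joint action $a$ satisfies $\sum_i(1-x_{i,a_i})\le-\log\pi_x(a)\le2\lambda$. Each repetition of $a$ multiplies this sum by at most $1-r_0\theta$ in expectation. The first deviation from $a$ therefore occurs $j$ rounds later with probability at most $2\lambda(1-r_0\theta)^j$. So a deviation occurs at all with probability at most $2\lambda/(r_0\theta)\le1/2$. Moreover, $\E[j+1;\,j<\infty]\le2\lambda/(r_0\theta)^2\le1$. After a deviation we repeat the argument. The expected number of attempts is at most two, which proves 1).

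2) Let $t\ge T\ge1$. Except with probability at most $d\eps(T+1)$, nobody explores in rounds $t-T,\dots,t$. These rounds then coincide with a run of the free scheme from $x(t-T)$. By 1) and Markov's inequality,
\[
\E\bigl[1-\max_a\pi_{p(t)}(a)\bigr]\le\Prob\bigl(a(t)\ne a(t-1)\bigr)\le d\eps(T+1)+O(T_0/T).
\]
Choose $T=\lceil\sqrt{T_0/(d\eps)}\,\rceil$.
\end{proof}

The power $\theta^{-2}$ in 1) cannot be improved. Let all rewards equal $1$, and start a two-action player at $(1/2,1/2)$. Its first probability is a martingale with increments at most $\theta$. It therefore changes action in round $t$ with probability at least $1/2-\theta\sqrt t$, so $\E\,T_{\rm lock}=\Omega(\theta^{-2})$.

By 2), if $\theta\to0$ and $\eps=o(\theta^2/\log^4(1/\theta))$, then the long-run law of $p(t)$ concentrates on the vertices. In a game with no pure equilibrium, such a barrier cannot yield Nash play.

\section{Mixed Equilibria under a Low Barrier: A Jamming Scenario}
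\label{sec:jam}

We show that these bounds are nearly attained in a version of the jammer and transmitter game mentioned in \cite{HOY}. The transmitter uses channel $1$ or $2$. The jammer stays idle (action $0$) or, at a cost, jams channel $1$ or $2$. The mean rewards are $R$ for the jammer, who is the row player, and $1-R$ for the transmitter, where
\[
R=\begin{pmatrix}1/2&1/2\\5/8&1/8\\1/8&5/8\end{pmatrix}.
\]
The reward laws are otherwise arbitrary. In this section $(p,q)$ denotes the probability vectors of the two players, and $(x,y)$ their rescaled versions. We extend $R$ bilinearly, so that
\begin{equation}\label{eq:R}
R(0,y)=\tfrac12,\qquad R(j,y)=\tfrac12+\tfrac12\bigl(y_j-\tfrac34\bigr)\quad(j=1,2).
\end{equation}
The game is constant-sum with value $1/2$. Its set of Nash equilibria is $\mathcal N=\{(e_0,y):1/4\le y_1\le3/4\}$, and none of them is pure.

\begin{theorem}\label{thm:jam}
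For every neighborhood $U$ of $\mathcal N$ there are $c,C>0$ such that the following hold for $\theta,\eps\le c$.
\begin{enumerate}
\item If $\eps\ge C\theta^2$ and $(x(0),y(0))\in\mathcal N$, then the expected time for $(p,q)$ to leave $U$ is at least $\theta^{-2}\exp(c\sqrt\eps/\theta)$.
\item If $\eps\ge\theta^2\log^{12}(1/\theta)$, then, from every initial state,
\[
\limsup_{t\to\infty}\Prob\bigl((p(t),q(t))\notin U\bigr)\le\exp(-c\sqrt\eps/\theta).
\]
\end{enumerate}
\end{theorem}

For small $U$ and $\eps$, the state must leave $U$ by time $\tau_{4d\eps}$. So 1) matches Theorem~\ref{thm:main} up to the factor $\log^2(1/\eps)$ in the exponent, and 2) is the counterpart of Theorem~\ref{thm:lock}.

The square root has a simple interpretation. Over $n$ rounds, the jammer fails to explore with probability about $e^{-\eps n}$. The indifferent transmitter drifts far with probability about $e^{-1/(\theta^2n)}$. The product is largest at $n=1/(\theta\sqrt\eps)$, which is the block length used below.

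\begin{proof}
\emph{Step 1: Constants.} Write $\KL$ for relative entropy. For $0\le\eta<1/8$ define
\[
V_{y^*}(x,y)=-\log x_0+\KL(y^*\|y),\qquad W=\min\bigl\{V_{y^*}:\tfrac14+\eta\le y_1^*\le\tfrac34-\eta\bigr\}.
\]
The function $V_{y^*}$ is the usual Lyapunov function for zero-sum games \cite{HS}. Choose $w>0$ so that, for $\eta=0$, the compact set $\{W\le4w\}$ lies in the interior of $U$. Increasing $\eta$ only shrinks this set. On it, $x_0,y_1,y_2$ are bounded away from zero, and $(p,q)\in U$ when $\eps$ is small.

Fix $\eta>0$ so small that $W(e_0,y)\le w/2$ whenever $\max_jy_j\le3/4+2\eta$. In particular, $\{W\le2w\}$ is a neighborhood of $\mathcal N$. Then fix $\gamma\in(0,1/200)$ with $2\sqrt\gamma\le\eta/8$ and $-\log(1-2\sqrt\gamma)\le w/2$, and put $\delta=\min(w,\eta\gamma/2)$. All constants below depend only on $U$.

\emph{Step 2: Retention over one block.} Let $T=\lceil1/(\theta\sqrt\eps)\rceil$. We claim that if $W(0)\le2w$, then
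\begin{equation}\label{eq:block}
\Prob\Bigl(\max_{t\le T}W(t)\le3w\ \text{ and }\ W(T)\le2w\Bigr)\ge1-C_1e^{-c_1\sqrt\eps/\theta},
\end{equation}
provided that $\eps$ and $\theta/\sqrt\eps$ are small.

Let $V=V_{y^*}$, where $y^*$ attains the minimum at time $0$. Let $J_t=\theta\sum_{s<t}(1-x_0(s))$. Write $\E_t$ for expectation given the past, and $\Delta$ for the increment in round $t$. We have
\[
\E_t\Delta x_b=\theta x_b\bigl(R(b,y)-R(x,y)\bigr)+O(\theta\eps),\qquad
\E_t\Delta y_j=\theta y_j\bigl(R(x,y)-R(x,j)\bigr)+O(\theta\eps).
\]
While $W\le4w$, the increments of $V$ are $O(\theta)$. Taylor's formula and \eqref{eq:R} then give
\[
\E_t\Delta V=\theta\bigl(R(x,y^*)-\tfrac12\bigr)+O(\theta\eps+\theta^2)\le-\tfrac12\eta\theta(1-x_0)+O(\theta\eps+\theta^2).
\]
Also $|\E_t\Delta y_1|\le\theta(1-x_0)+O(\theta\eps)$. Over $T$ rounds the error terms sum to $O(\sqrt\eps+\theta/\sqrt\eps)\le\delta/2$. Apply Azuma's inequality (A1), stopping when $W$ first exceeds $4w$. Outside an event of probability $O(e^{-c_1\sqrt\eps/\theta})$, we get
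\begin{equation}\label{eq:good1}
V(t)\le V(0)-\tfrac12\eta J_t+\delta,\qquad|y_1(t)-y_1(0)|\le J_t+\delta
\end{equation}
for all $t\le T$ up to the stopping time. As $W(t)\le V(t)\le3w$, the stopping does not occur by time $T$.

We need one more event. For $j=1,2$, let $\zeta_j$ be the first time at which $(1-3\eps)R(j,q)-R(p,q)<\eta/4$. Before $\zeta_j$, the variable $\xi=\Delta x_j/\theta\in[-1,1]$ satisfies
\[
\E_t\xi=p_jR(j,q)-x_jR(p,q)\ge\frac\eps8+\frac{\eta x_j}4,\qquad\E_t\xi^2\le\eps+2x_j.
\]
With $\alpha=\eta/8$, it follows that $\E_te^{-\alpha\xi}\le1-\alpha\E_t\xi+\alpha^2\E_t\xi^2\le e^{-\alpha\eps/16}$. So $\exp(-\alpha x_j(t)/\theta+\alpha\eps t/16)$, stopped at $\zeta_j$, is a supermartingale with initial value at most $1$. By (A2), outside an event of probability $2e^{-\alpha\eps T/64}$,
\begin{equation}\label{eq:good2}
x_j(t)\ge\theta\eps\,(t-T/4)/16\qquad\text{for all }t\le\zeta_j\text{ and }j=1,2.
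\end{equation}
Note that $\eps T\ge\sqrt\eps/\theta$.

Assume \eqref{eq:good1} and \eqref{eq:good2}. If $W(0)\le w$ or $J_T\ge\gamma$, then \eqref{eq:good1} gives $W(T)\le2w$. We show that the remaining case, $W(0)>w$ and $J_T<\gamma$, cannot occur.

The quantity $1-x_0$ changes by at most $\theta$ per round. If it equals $u$ at some time $t<T$, then it is at least $u/2$ in at least $u/(2\theta)$ rounds of the block, so $J_T\ge u^2/4$. Hence $1-x_0(t)\le2\sqrt\gamma$ for all $t<T$. Since $W(0)>w$, the choices in Step 1 force $y_j(0)>3/4+2\eta$ for some $j$. By \eqref{eq:good1}, $y_j(t)\ge3/4+\eta$ throughout the block. Therefore $R(j,y)-R(x,y)\ge\eta/2-\eta/8$ for $t<T$, and $\zeta_j\ge T$ when $\eps$ is small. Now \eqref{eq:good2} gives $x_j(t)\ge\theta\eps T/64$ for $T/2\le t<T$. Thus $J_T\ge\theta^2\eps T^2/192\ge1/192>\gamma$, a contradiction. This proves \eqref{eq:block}.

Iterating \eqref{eq:block}, the expected exit time from $U$ is at least $T(C_1^{-1}e^{c_1\sqrt\eps/\theta}-1)$. Since $T\ge\theta^{-2}\cdot\theta/\sqrt\eps$, this proves 1).

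\emph{Step 3: Entry when $\eps\ge16\theta$.} Let $L=\log(1/\eps)$ and $T'=\lceil L^4/\theta\rceil$. We claim that, from any state, $\{W\le2w\}$ is reached within $T'$ rounds with probability at least $1/2$.

Consider either player, with $n\le3$ actions and probability vector $p$. Let $u_b$ be the current mean reward of action $b$, and let $\bar u=\sum_bp_bu_b\ge1/8$. By \eqref{eq:scheme}, the relative increment $\chi=\Delta p_b/p_b\ge-1/2$ satisfies
\[
\E_t\chi=\theta\bigl((1-n\eps)u_b-\bar u+\eps\bar u/p_b\bigr),\qquad\E_t\chi^2\le2\theta^2/p_b\le\theta\eps\bar u/p_b.
\]
Thus the barrier term pays for the variance; a similar cancellation is used for bandit algorithms in \cite{ZM}. From $\log(1+\chi)\ge\chi-\chi^2$ we get $\E_t\Delta\log p_b\ge\theta(u_b-\bar u-3\eps)$. As $\eps\le p_b\le1$, for all $s$ and $S$,
\begin{equation}\label{eq:regret}
\frac1S\,\E_s\sum_{t=s}^{s+S-1}\bigl(u_b(t)-\bar u(t)\bigr)\le\frac L{\theta S}+3\eps.
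\end{equation}

Let $z(t)=1-p_0(t)$ be the probability of jamming. Add \eqref{eq:regret} for the idle action to the average of \eqref{eq:regret} over the two channels. The summand becomes $1/2-R(p,(\frac12,\frac12))=z/8$. Hence the average of $\E z(t)$ over $t<2T'$ is $O(L^{-3})$.

Let $s$ be uniform on $\{0,\dots,T'-1\}$ and independent of the play, and let $S=\lceil L^2/\theta\rceil$. Then $\E z(s+k)=O(L^{-3})$ for $0\le k<S$. The increments of $q_1$ are at most $\theta$ in absolute value, and their conditional mean is $O(\theta z+\theta\eps)$. Therefore
\[
\E|q_1(s+k)-q_1(s)|=O\bigl(\theta SL^{-3}+\theta S\eps+\theta\sqrt S\bigr)=O(1/L)\qquad(0\le k<S).
\]
Apply \eqref{eq:regret} to a best reply $b$ of the jammer to $q(s)$. By \eqref{eq:R},
\[
u_b(t)-\bar u(t)\ge\tfrac12\bigl(\max_jq_j(s)-\tfrac34\bigr)_+-|q_1(t)-q_1(s)|-z(t).
\]
It follows that $\E(\max_jq_j(s)-3/4)_+=O(1/L)$. So the expected distance from the state at time $s$ to $\mathcal N$ is $O(1/L)$. Markov's inequality proves the claim for small $\eps$.

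\emph{Step 4: Entry when $\theta^2\le\eps<16\theta$.} Compare with the barrier $\eps'=16\theta$, starting from the same rescaled state, and let $T'$ be the horizon of Step 3 for $\eps'$. The two schemes differ only in their exploration probabilities. The relative entropy of the first $T'$ rounds under $\eps'$, with respect to those under $\eps$, is therefore at most
\[
5\eps'T'\log(\eps'/\eps)=O(\log^5(1/\theta)).
\]
We apply (A3). Together with Step 3, this shows that for all small $\theta$ and $\eps\ge\theta^2$, the set $\{W\le2w\}$ is reached from any state within $2\log^4(1/\theta)/\theta$ rounds with probability at least $\exp(-O(\log^5(1/\theta)))$. Its expected hitting time is thus at most $\exp(O(\log^5(1/\theta)))$.

Under the hypothesis of 2), we have $\sqrt\eps/\theta\ge\log^6(1/\theta)$, so this hitting time is at most $\exp(c_1\sqrt\eps/(4\theta))$ in expectation. Put $T''=\lceil\exp(c_1\sqrt\eps/(2\theta))\rceil$, and consider the play from time $t-T''$. If the state at time $t$ is outside $U$, then either $\{W\le2w\}$ was not reached in this interval, or one of at most $T''$ subsequent blocks violated the event in \eqref{eq:block}. The total probability is $O(\exp(-c_1\sqrt\eps/(4\theta)))$, which proves 2).
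\end{proof}

\section{Long-Run Play in General Games}
\label{sec:select}

By Theorem~\ref{thm:main}, a small barrier cannot keep the automata away from the vertices for longer than $e^{o(1)/\theta}$ rounds. A stable set of the replicator equation
\begin{equation}\label{eq:rep}
\dot x_{i,b}=x_{i,b}\bigl(r_i(b,x_{-i})-r_i(x)\bigr)
\end{equation}
holds them for $e^{c/\theta}$ rounds. Comparing the two scales gives a global result that covers the order of limits in \cite{HOY}.

A \emph{better reply} is a change of action by one player that strictly raises that player's mean reward. A compact invariant set is \emph{asymptotically stable} if it is Lyapunov stable and attracts a neighborhood of itself. The attraction is then uniform on a compact neighborhood.

\begin{theorem}\label{thm:select}
Fix a game of Section~\ref{sec:model}. Let $\mathcal A$ be asymptotically stable for \eqref{eq:rep}, and suppose that from every joint action some sequence of better replies leads to a joint action in $\mathcal A$. For every neighborhood $U$ of $\mathcal A$ there is $c>0$ with the following property. If $\eps>0$ and $\theta$, $\eps$ and $\theta\log(1/\eps)$ are at most $c$, then, from every initial state,
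\[
\limsup_{t\to\infty}\Prob(p(t)\notin U)\le e^{-c/\theta}.
\]
\end{theorem}

\begin{proof}
Choose an open neighborhood $U'$ of $\mathcal A$ and a time $H$ such that solutions starting in $U'$ stay in a compact subset of the interior of $U$, and lie in a compact subset of $U'$ from time $H$ on. By (A4), there is $c_1>0$ such that, except with probability $e^{-c_1/\theta}$, a block of $\lceil H/\theta\rceil$ rounds that starts with $x\in U'$ keeps $p$ in $U$ and ends with $x\in U'$.

Next consider a better reply $a\to b$ by player $i$, and let $\gamma,\delta'>0$. We claim that there is $\delta>0$ such that, for small $\theta$ and $\eps$, a state within $\delta$ of $a$ moves to within $\delta'$ of $b$ in $O(1/\theta)$ rounds with probability at least $\eps e^{-\gamma/\theta}$.

For $\zeta\in(0,1)$, consider the event that $b$ is played in each of the first $k=\lceil\zeta/\theta\rceil$ rounds, each time with $\beta_i\ge r_0/2$. Given $b$, such a reward has probability at least $r_0/2$. For small $\delta$, the other players choose $a_{-i}$ with probability at least $1/2$. Player $i$ chooses $b_i$ with probability at least $\eps$ at first, and at least $jr_0\theta/8$ after $j<k$ such rounds. So the event has probability at least
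\[
\eps\,(r_0/4)^k\,(k-1)!\,(r_0\theta/8)^{k-1}.
\]
Since $n!\ge(n/e)^n$, this exceeds $2\eps e^{-\gamma/\theta}$ if we fix $\zeta$ small enough and then take $\theta$ small. On this event the state ends within $\delta$ of the segment $\{(1-s)a+sb:\ 1-e^{-r_0\zeta/2}\le s\le1\}$, because the maps $\Gamma_{b,\beta}$ do not increase distances. On that segment, \eqref{eq:rep} reads $\dot s=s(1-s)(r_i(b)-r_i(a))$. The flow therefore carries the segment to within $\delta'/3$ of $b$ in a fixed time. Continuity of the flow and (A4) prove the claim for small $\delta$.

Fix one better-reply path to $\mathcal A$ from each joint action, and apply the claim backward along each path. Take $\gamma$ and $\theta\log(1/\eps)$ small. We obtain $\delta_0>0$ such that, from within $\delta_0$ of any vertex, $U'$ is reached in $O(1/\theta)$ rounds with probability at least $e^{-c_1/(8\theta)}$.

By Theorem~\ref{thm:main} with $\lambda=\max(4d\eps,\theta^2)$, the expected time to come within $\delta_0$ of a vertex is at most $e^{c_1/(8\theta)}$ for small $\theta$ and $\eps$. Hence the expected hitting time of $U'$ is at most $2e^{c_1/(4\theta)}$ from every state. We conclude as at the end of the proof of Theorem~\ref{thm:jam}, with $T''=\lceil e^{c_1/(2\theta)}\rceil$.
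\end{proof}

Call a game \emph{weakly acyclic} if better replies lead from every joint action to a strict Nash equilibrium. Strict equilibria are asymptotically stable for \eqref{eq:rep}, so in such a game Theorem~\ref{thm:select} applies with $\mathcal A$ equal to the set of strict equilibria. Mixed equilibria and cycles then receive exponentially small weight, even if they are stable for the mean dynamics with a barrier. Payoff-based rules for weakly acyclic games that store baseline actions and payoffs were given in \cite{MYAS}. The class is large: among ordinal games without ties that have a pure equilibrium and a bounded number of actions per player, it contains all but a fraction exponentially small in $N$ \cite[Thm.~1]{JSST}.

\section{Conclusion}

In every finite game with positive mean rewards, $L_{R-I}$ automata lock in after at most about $\theta^{-2}$ rounds in expectation. A barrier $\eps$ can delay their approach to a pure profile by a factor exponential in $\sqrt\eps/\theta$, and, up to logarithms, by no more. The lowest barrier that can yield mixed Nash equilibria is $\theta^2$, again up to logarithms.

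We have not optimized the logarithmic factors or the power of $d$. Our lower bounds use a game with a payoff tie and a segment of equilibria, and a particular game may need a higher barrier. We leave open whether the exponent $\sqrt\eps/\theta$ is attained on an open set of games, and what the threshold is for an isolated mixed equilibrium.

\appendices
\section{Standard Probabilistic Estimates}

\noindent{\bf (A1) Azuma's inequality.} If $M$ is a martingale with $M_0=0$ and increments at most $b$ in absolute value, then $\Prob(\max_{t\le T}|M_t|\ge\delta)\le2\exp(-\delta^2/(2b^2T))$.

\smallskip
\noindent{\bf (A2) Ville's inequality.} If $M$ is a nonnegative supermartingale with $M_0\le1$, then $\Prob(\sup_tM_t\ge e^s)\le e^{-s}$.

\smallskip
\noindent{\bf (A3) Change of measure.} For probability laws $Q,Q'$ and an event $E$ with $Q'(E)\ge1/2$, we have $Q(E)\ge\frac14\exp(-2\KL(Q'\|Q))$. This follows from $\KL(Q'\|Q)\ge Q'(E)\log(1/Q(E))-\log2$.

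\smallskip
\noindent{\bf (A4) Tracking the ODE.} Fix a game, a horizon $H$ and $\delta>0$. There is $c>0$ such that, for small $\theta$ and $\eps$ and every initial state, the following holds with probability at least $1-e^{-c/\theta}$. For all $t\le\lceil H/\theta\rceil$, the state $x(t)$ is within $\delta$ of the solution of \eqref{eq:rep} from $x(0)$ at time $\theta t$.

Indeed, $\E_t\Delta x$ equals $\theta$ times the Lipschitz vector field \eqref{eq:rep}, up to an error $O(\theta\eps)$. The martingale part of $x$ has increments $O(\theta)$. The estimate follows from (A1) and Gronwall's inequality.

\end{document}
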